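# An Entropy Theorem for Convex Higher-Order Shielding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order shields enforce constraints on position, speed, acceleration and further discrete derivatives. The known synthesis procedures solve a safety game whose size is exponential in the order $k$. This paper shows that for convex constraints, the size of the disturbances a shield can withstand is determined by a counting problem, up to a factor independent of $k$. We consider a vehicle in $\mathbb R^d$ whose commanded displacement is perturbed by an adversary within a fixed convex set. The property must be bounded and convex, and must allow standing still with a margin. Let $h$ be the exponential growth rate of the volume of its safe traces. For $d=1$, the largest tolerable disturbance width lies between $e^{h-1}$ and $e^h$, and both constants are optimal. For general $d$, the largest tolerable disturbance volume is $e^h$ up to a factor that depends only on $d$. We approximate $h$ in randomised time polynomial in $k$, $d$ and the logarithm of the ratio of range to margin. We also give a randomised synthesis algorithm of polynomial cost, in a model with real arithmetic and linear programming. With high probability, its shield is safe forever against every adversary, provided that some shield tolerates a disturbance larger by a factor of order $d$ times a logarithm.

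## 1 Introduction

A road can admit a vast number of safe journeys and still be impossible to drive in a crosswind. Counting journeys assumes that the driver decides every step, whereas a shield must answer every gust as it comes. One narrow passage is enough to defeat it, however much room there is elsewhere. For this reason shields are computed by solving games [1,2].

Cano, Henzinger and Kueffner [3] extended game-based shielding to *differential safety properties*, which constrain discrete derivatives up to some order $k$. On a state space $\mathcal S$ with actions $\mathcal A$, their algorithm takes time $\mathcal O(|\mathcal S|^{k+1}|\mathcal A|)$, and they show that histories of length $k$ can be necessary. This leaves two questions. How much disturbance can a given set of derivative limits withstand? And can we find a shield without exploring the history space?

We answer both, up to approximation, for convex properties, such as conjunctions of limits on position, speed, acceleration and jerk. Convexity lets a controller average several strategies. Time invariance lets it average time-shifted copies of a single strategy, which evens out the narrow passages. As a result, counting safe traces does predict the outcome of the game. Under the assumptions of Section 2, our contributions are as follows.

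1. We prove that the entropy of a convex property determines its disturbance tolerance up to a factor independent of the order. In one dimension the factor is $e$, which is optimal, and a version holds for finite grid games (Theorem 1, Corollary 1).
2. We approximate the entropy in randomised polynomial time. For one-dimensional derivative limits, we bound the tolerance in closed form (Theorem 2, Corollary 2).
3. We synthesise shields at polynomial cost by sampling safe traces. The tolerated disturbance is optimal up to a factor of order $d$ times a logarithm (Theorem 3). These shields are not maximally permissive.

## 2 Preliminaries

In this section, we fix the class of properties and games. Logarithms are natural, sums of sets are Minkowski sums, and $Q:=[-1,1]^d$.

*Convex properties.* States lie in $\mathbb R^d$ and the time step is $1$. The discrete derivatives are $\partial^0_t=s_t$ and $\partial^j_t=\partial^{j-1}_t-\partial^{j-1}_{t-1}$. A property of order $k\ge1$ is a predicate on windows of $k+1$ consecutive states [3], so we identify it with its set of safe windows.

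**Definition 1 (Convex property).** A *convex property of order $k$* is a compact convex set $P\subseteq(\mathbb R^d)^{k+1}$ such that $(\rho Q)^{k+1}\subseteq P\subseteq(RQ)^{k+1}$ for some $0<\rho\le R$. A sequence is *safe* if all its windows lie in $P$.

The first inclusion says that standing still at some position, taken as the origin, is safe with margin $\rho$. We assume no symmetry.

*Games.* Let $D\subseteq\mathbb R^d$ be nonempty, compact and convex. In each round the controller chooses $u\in\mathbb R^d$, the environment then chooses $\delta\in D$, and the next state is $s_{t+1}=s_t+u+\delta$. Equivalently, the controller *offers* a translate of $D$ and the environment picks the next state from it.

The set $D$ is *tolerable* if the controller can keep the play safe forever from some history of $k$ states. This is exactly the condition that the maximally permissive shield has a nonempty winning region.

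**Example 1.** Consider the one-dimensional car of [3], with $D=[-d_{\max},d_{\max}]$ and limits $|\partial^j|\le r_j$ for $j=0,\dots,k$, where all $r_j>0$. This is a convex property with $R=r_0$ and $\rho=\min_j2^{-j}r_j$. An actuator limit can be made part of the property, because $|u|\le u_{\max}$ holds exactly when all successors satisfy $|\partial^1|\le u_{\max}+d_{\max}$. Interior obstacles and action-dependent disturbances, which [3] also allows, are outside our model.

*Cost model.* Algorithms receive $\rho$, $R$ and a membership test for $P$. As is usual for sampling algorithms, we count arithmetic operations on reals, random draws and membership tests. Section 5 also solves linear programs of polynomial size, and we count each as polynomial cost.

## 3 Entropy and Disturbance Tolerance

In this section, we compare a quantity that involves no adversary with one that is defined by the game. All proofs are in Appendix A.

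**Definition 2 (Entropy and tolerance).** For $n>k$, let $K_n\subseteq(\mathbb R^d)^n$ be the set of safe sequences of length $n$. The *entropy* and the *tolerance* of $P$ are
$$h:=\lim_{n\to\infty}\tfrac1n\log\operatorname{vol}K_n,\qquad v^*:=\sup\{\operatorname{vol}D\mid D\text{ is tolerable}\}.$$

The limit exists because $K_{n+m}\subseteq K_n\times K_m$. For $d=1$, intervals shorter than $v^*$ are tolerable and longer ones are not.

**Theorem 1 (Entropy theorem).** *Every convex property, of any order, satisfies*
$$e^h/c_d\;\le\;v^*\;\le\;e^h,$$
*where $c_1=e$ and $c_d=e^3\,d!\,(2d)^d$ for $d\ge2$. For $d=1$, neither bound can be improved by a constant factor that holds for all orders.*

Convexity cannot be dropped. If the car must alternate between $[0,1]$ and $[2,R]$, with $R\ge3$, then $e^h=\sqrt{R-2}$ but $v^*=1$.

### 3.1 Disturbance Profiles

Our basic operation is to run several strategies side by side and keep the vehicle at their mean.

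**Lemma 1 (Averaging).** *Let $P$ be a convex property.*

1. *If finitely many strategies keep their plays safe while offering translates of $D^i_t$ in round $t$, then some strategy does so while offering translates of $\sum_i\alpha_iD^i_t$, for any convex weights $\alpha_i$.*
2. *If for every $m$ the controller can survive $m$ rounds against $D$ from some history, then $D$ is tolerable. Moreover, it is tolerable from a history at rest.*

We now let the disturbance vary with time. A *profile* of a compact convex set $K\subseteq(\mathbb R^d)^n$ is a sequence $(D_1,\dots,D_n)$ of nonempty compact convex sets such that the controller can force $(x_1,\dots,x_n)\in K$ by offering a translate of $D_t$ in round $t$. The translates may depend on the play, but the sets $D_t$ may not.

For $d=1$, we identify an interval with its length, so the profiles form a set $\Pi(K)\subseteq\mathbb R^n_{\ge0}$. Measured by volume, there are exactly as many profiles as traces.

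**Lemma 2 (Traces and profiles).** *For $d=1$, the set $\Pi(K)$ is compact and convex, and*
$$\operatorname{vol}\Pi(K)=\operatorname{vol}K,\qquad|\Pi(K)\cap\mathbb Z^n|\ge|K\cap\mathbb Z^n|.$$

**Example 2.** Let $K=\{0\le x_2\le x_1\le1\}$. To offer width $w_2$ in the second round, the controller must keep $x_1$ in $[w_2,1]$. Hence $\Pi(K)=\{w\ge0\mid w_1+w_2\le1\}$, and both sets have area $1/2$.

A set of large volume cannot fit in a small simplex, so high entropy yields a profile of large average width. This profile may be very uneven, but averaging its time shifts makes it constant.

**Lemma 3 (Flattening).** *For each $n>k$, let $(D^n_1,\dots,D^n_n)$ be a profile of $K_n$. Then*
$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^n(\operatorname{vol}D^n_t)^{1/d}\le(v^*)^{1/d}.$$

In higher dimensions, the following estimate replaces Lemma 2.

**Lemma 4.** *For $d\ge2$, every convex body $K\subseteq(\mathbb R^d)^n$ has a profile with $\prod_t\operatorname{vol}D_t\ge c_d^{-n}\operatorname{vol}K$.*

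### 3.2 Grid Games

Let $d=1$, restrict states and actions to integers, and let the disturbance take $b\ge1$ consecutive integer values. For the car of [3], $b=2d_{\max}+1$. Write $\lambda:=\lim_n|K_n\cap\mathbb Z^n|^{1/n}$ for the growth rate of the number of safe grid traces.

**Corollary 1 (Grids).** *For every convex property with $d=1$, the winning region of the grid game is nonempty if $\lambda>e(b+1)$, and empty if $\lambda<b$. It is also nonempty if $b<v^*$, and empty if $b>v^*+1$.*

Thus discretising space changes the tolerance by only a bounded number of cells, at every order. This holds even though the $k$-th difference can amplify rounding errors by a factor $2^k$.

## 4 Computing the Tolerance

Theorem 1 reduces the game to a limit of volumes. To approximate this limit quickly, we use periodic traces.

*Loops.* A *loop* of length $n>k$ is a sequence whose periodic repetition is safe. The loops form a convex body $C_n$ with $(\rho Q)^n\subseteq C_n\subseteq(RQ)^n$. This body is invariant under cyclic shifts. Loops that share their first $k$ states can be concatenated safely.

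**Lemma 5.** *For all $n>k$, we have $|\log\operatorname{vol}C_n-nh|\le B_n$, where $B_n:=1+kd\log(ndR/\rho)$.*

**Theorem 2.** *Let $P$ be a convex property and $\varepsilon,\gamma\in(0,1)$. A randomised algorithm computes $h$ up to additive error $\varepsilon$, with probability at least $1-\gamma$, at cost polynomial in $k$, $d$, $\log(R/\rho)$, $1/\varepsilon$ and $\log(1/\gamma)$. It therefore approximates $v^*$ within a factor $c_de^{2\varepsilon}$.*

For derivative limits, we can estimate the entropy directly.

**Corollary 2 (Derivative limits).** *Let $d=1$, and let $P$ consist of the limits $|\partial^j|\le r_j$ for $j\in O$, where $0\in O\subseteq\{0,\dots,k\}$ and $r_j>0$. Define*
$$G:=\exp\Big(-\frac1{2\pi}\int_0^\pi\log\sum_{j\in O}\frac{(2\sin(\omega/2))^{2j}}{r_j^2}\,d\omega\Big).$$
*Then $[-d_{\max},d_{\max}]$ is tolerable if $d_{\max}<G/e$, and is not tolerable if $d_{\max}>G\sqrt{\pi e|O|/2}$.*

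**Example 3 (Ex. 1 cont.).** Suppose only the position and the $k$-th derivative are limited. A shield exists if $d_{\max}\le0.36\,G$, and none exists if $d_{\max}\ge2.93\,G$. These constants hold for every order and every road width.

## 5 Shield Synthesis by Sampling

The strategies behind Theorem 1 come from game trees of exponential size. In this section, we obtain polynomial cost at the price of a logarithmic loss in tolerance. The result applies to any prescribed polytope of disturbances.

**Theorem 3 (Synthesis).** *There is a universal constant $C$ such that the following holds. Let $P$ be a convex property, let $D$ be a polytope given by its vertices, and let $\gamma\in(0,1)$. Suppose that $\Gamma D$ is tolerable, where*
$$\Gamma:=C\,d\,\log\big(2kd\log(eR/\rho)\big).$$
*Algorithm 1 returns a history at rest and a deterministic strategy. With probability at least $1-\gamma$ over the synthesis, this strategy keeps every infinite play against $D$ from that history safe. The synthesis, the memory and each step of the strategy have cost polynomial in $k$, $d$, $\log(R/\rho)$, $\log(1/\gamma)$ and the number of vertices.*

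The probability $\gamma$ concerns only the synthesis and does not accumulate along a run. The environment may know all random choices. Our value of $C$ is very large, and we have not optimised it.

### 5.1 The Algorithm

Intuitively, the shield keeps the vehicle at the mean of many virtual particles, each of which follows a random loop. It absorbs a disturbance by moving some particles to other loops with the same past.

Translate $D$ so that $0\in D$. Let $n$ be the least power of two with $n\ge4B_n$, which implies $n\ge4k$. Put $L:=\log_2n$ and $J:=\{n/4+1,\dots,n/2\}$.

*Particles.* A particle holds a *plan* $x\in C_n$, initially sampled uniformly. At clock time $t\in\{1,\dots,n\}$ it moves to $x_t$. If $t\in J$, it first prepares an *alternative* $x'$. With probability $1/2$, it samples $x'$ uniformly among the loops that agree with $x$ before time $t$. Otherwise it sets $x'=x$. It also draws a uniform *price* $\pi\in[-1,1]$. We write $\Delta:=x'_t-x_t$. The particle's *seed* consists of independent randomness for each of these operations.

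*Swarms.* A swarm consists of $N$ particles, and its position is their mean. At time $t\in J$, it can reach any point of the centrally symmetric set
$$\mathcal Z:=\frac1N\sum_{i=1}^N\big(x^i_t+[0,1]\Delta_i\big).$$
Let $c$ be the centre of $\mathcal Z$. The swarm is *ready* if $c+4LD\subseteq\mathcal Z$. To move to $p\in\mathcal Z$, it solves
$$\min\Big\{\sum_i\pi_i\beta_i\;\Big|\;\beta\in[0,1]^N,\ \frac1N\sum_i(x^i_t+\beta_i\Delta_i)=p\Big\},\tag{1}$$
and particle $i$ replaces its plan $x$ by $(1-\beta_i)x+\beta_ix'$.

Duality gives a vector $\vartheta\in\mathbb R^d$ such that $\beta_i=1$ if $\vartheta\cdot\Delta_i>\pi_i$, and $\beta_i=0$ if $\vartheta\cdot\Delta_i<\pi_i$. Particles with $\vartheta\cdot\Delta_i=\pi_i$ *retire*, meaning that they use $x'=x$ until the clock restarts.

*Teams.* A team is a list of $L$ swarms with a common clock. The shield runs $n$ teams, one in each phase.

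**Algorithm 1.** Sampling synthesis

```
procedure Synthesise
    draw N seeds, to be reused by every swarm in every period
    give each particle its initial plan, and team j the clock j
    return the history at rest at the mean of all entries of these plans

procedure Step
    for each team whose clock lies in J
        prepare alternatives and prices, and select its first ready swarm
    z ← mean over all nL swarms of
          (the centre c if selected, the planned position otherwise)
    offer z + D and observe the next state z + δ
    move each selected swarm to c + 4Lδ using (1)
    advance all clocks; a team that passes from n to 1 restores its
      initial plans and reinstates its retired particles
```

### 5.2 Why Some Swarm Is Ready

The algorithm can fail only if a team has no ready swarm. We show that a swarm used $m$ times in a period is unready at most $m/2$ times. Demand therefore halves from each swarm of a team to the next.

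Assume throughout that $\Gamma D$ is tolerable. By Lemma 1, so is $\hat D:=\frac12(\Gamma D+\rho Q)$. Fix a countable dense set $\Theta$ of unit vectors, and let $\mathrm{wd}(\theta)>0$ be the width of $\hat D$ in direction $\theta$.

Let $X$ be uniform on $C_n$. Write $\mu_y$ for the law of $X_t$ given $X_{<t}=y$, and $f_{y,\theta}$ for the density of $\theta\cdot Z$ when $Z\sim\mu_y$. The *thickness* of the prefix $y$ is
$$\tau(y):=\inf_{\theta\in\Theta}\frac1{\|f_{y,\theta}\|_\infty\,\mathrm{wd}(\theta)}.$$
After a thick prefix, the next state is spread out in every direction, relative to $\hat D$. Put $\sigma_0:=e^{-25}/d$ and $\sigma:=e^{-31}/d$.

**Lemma 6 (Random loops are thick).** *For every $t\le n/2$, we have $\Pr[\tau(X_{<t})<\sigma_0]\le1/4$.*

Using a swarm biases the law of its particles. The next lemma limits the effect of this bias.

**Lemma 7 (Stability).** *Let $I\subseteq\{1,\dots,n\}$ and let $\tilde X$ be a random loop. Suppose that the law of $\tilde X_t$ given $\tilde X_{<t}=y$ equals $\mu_y$ for $t\notin I$, and has density in $[1/2,3/2]$ with respect to $\mu_y$ for $t\in I$. Then at most $|I|/2$ times $t\le n/2$ satisfy $\Pr[\tau(\tilde X_{<t})<\sigma]>1/2$.*

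Polynomially many particles reproduce this behaviour against all adversaries at once.

**Lemma 8 (Readiness).** *Suppose $\Gamma\ge2048L/\sigma$. For a suitable $N=\mathcal O(nd\log(nd)+\log(1/\gamma))$, the following holds with probability at least $1-\gamma$ over the seeds. In every play, every team has a ready swarm whenever its clock lies in $J$. Approximate samplers of polynomial cost suffice for this.*

### 5.3 Leaving Room for the Agent

Algorithm 1 prescribes a single action. To leave choices to an agent, we combine it with a nominal trajectory, as in tube-based control [4].

**Corollary 3.** *Let $\varepsilon\in(0,1)$ and suppose $(\Gamma/\varepsilon)D$ is tolerable. Run Algorithm 1 for $D/\varepsilon$, and let $s'$ denote its play. With probability at least $1-\gamma$, the following holds for every safe nominal trajectory $a$ that starts at rest at the origin and is revealed one step at a time. From the corresponding rest position, the controller can realise $s=(1-\varepsilon)a+\varepsilon s'$ against $D$. This play is safe, and each of its windows differs from that of $a$ by an element of $\varepsilon(P-P)$.*

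In Example 1, the $j$-th derivative then stays within $2\varepsilon r_j$ of what the agent requested. The shield still has to keep $a$ safe, but this task involves no adversary. For instance, it may permit a nominal move whenever the nominal trajectory can then safely reach the origin within a fixed horizon and stay there. This is a convex feasibility test, and the previous witness always supplies a permitted move.

## 6 Related Work

*Shielding.* The closest work is [3], from which we take differential safety properties and the car game. Its algorithms are exact and apply to arbitrary finite game graphs, at a cost exponential in the order. We assume convexity and additive disturbances, and obtain approximation guarantees at polynomial cost.

*Robust controlled invariance.* Our winning regions are robust controlled invariant sets, and the compactness argument of Lemma 1 is classical [5]. Rungger and Tabuada [6] approximate such sets to any precision, using set iterations whose cost can grow exponentially. Optimised invariance [7] and implicit invariant sets [8] give tractable sufficient conditions for existence. Trodden, Maestre and Ishii [9] give closed-form disturbance sizes beyond which no invariant set exists. These works treat more general linear systems. To our knowledge, no earlier polynomial-time criterion is both necessary and sufficient up to a factor independent of the order.

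*Entropy in verification, control and coding.* Volume growth has been used as the entropy of a timed language [10]. Invariance entropies [11] measure the data rate needed to enforce a constraint, rather than whether it can be enforced. The upper bound in Theorem 1 is the familiar converse from constrained coding. There, capacity is approached by grouping symbols into blocks or by allowing decoding delay [12]. A shield has neither option, and Corollary 1 shows that for convex constraints this costs only a constant per step.

*Convex geometry.* The transformation in Lemma 2 is Blaschke's shaking [13]. Its counterpart for finite sets appears in order shattering [14] and the lex game [15]. Mendelson and Vershynin [16] also extract trees from entropy. Lemma 4 adapts the covariogram approach to Zhang's inequality [17]. Lemma 7 uses Knothe's coupling [18] to quantify the Brunn–Minkowski inequality, in the spirit of [19]. The halving between swarms follows the pattern of partial colouring [20]. Our contribution is to combine these tools with time averaging to solve infinite safety games.

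## 7 Conclusion

For convex higher-order properties under additive disturbances, the entropy of the safe traces determines the disturbance tolerance up to a factor independent of the order. In one dimension, the optimal factor is $e$. This gives a polynomial-time approximation of the tolerance. Sampling safe traces gives shields of polynomial cost, with a loss of order $d$ times a logarithm.

Three questions remain. First, we do not know whether a shield of polynomial cost can avoid the logarithm. Second, the optimal value of $c_d$ is open for $d\ge2$. Third, we have not implemented Algorithm 1, and practical use would need much smaller constants.

## A Proofs

*Notation and tools.* We write $H$ for differential entropy and $\mathrm I$ for mutual information. We use their basic properties, the Brunn–Minkowski inequality, and the fact that marginals and conditionals of log-concave densities are log-concave. We also use four published results.

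- **(T1) Volume and sampling [21,22].** Suppose a convex body in $\mathbb R^m$ is given by a membership test and lies between known concentric balls of radii $r$ and $r'$. Its volume can be estimated within a factor $e$, with probability $1-\gamma$. A point can be sampled within total variation distance $\varepsilon$ of uniform. The costs are polynomial in $m$, $\log(r'/r)$, $1/\varepsilon$ and $\log(1/\gamma)$.
- **(T2) Cube sections [23].** Every section of $[-1,1]^m$ by an $n$-dimensional linear subspace has volume at least $2^n$.
- **(T3) Log-concave entropy [24].** Every log-concave density $f$ on $\mathbb R$ satisfies $0\le H(f)+\log\|f\|_\infty\le1$.
- **(T4) The Vapnik–Chervonenkis inequality [25, Chs. 12–13].** Suppose a class of events cuts at most $S$ subsets from any $N$ points. For $N$ independent samples, all empirical frequencies are within $\varepsilon$ of their probabilities, except with probability $8Se^{-N\varepsilon^2/32}$. Affine halfspaces in $\mathbb R^d$, and linear halfspaces in $\mathbb R^{d+1}$, cut at most $(N+1)^{d+1}$ subsets.

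### A.1 Proofs of Section 3

**Proof of Lemma 1.** (1) Start from the weighted mean of the initial histories, and offer the weighted sum of the individual offers. Write the chosen point as $\sum_i\alpha_ix^i$ with $x^i$ in the $i$-th offer, and report $x^i$ to the $i$-th strategy. Every window of the play is then a convex combination of windows in $P$.

(2) Let $W_0:=(\mathbb R^d)^k$. Let $W_{m+1}$ consist of the histories $y$ for which some $c$ satisfies
$$(y,x)\in P\quad\text{and}\quad(y_{2:k},x)\in W_m\qquad\text{for all }x\in c+D.$$
Thus $W_m$ is the set of histories from which the controller can survive $m$ rounds. For $m\ge1$ these sets are compact, convex, decreasing and nonempty, so $W:=\bigcap_mW_m$ is nonempty.

For $y\in W$, the sets of admissible $c$ are also compact, decreasing in $m$ and nonempty. A common point gives a safe offer that keeps the history in $W$. Hence $D$ is tolerable. Choosing the lexicographically least common point makes the strategy Borel measurable.

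Finally, average the first $m$ histories of a play inside $W$. Every limit point of these averages lies in $W$ and has $k$ equal entries. ∎

**Proof of Lemma 2.** Let $A_t$ be the set of vectors $(x_1,\dots,x_t,w_{t+1},\dots,w_n)$ such that, after the prefix $x_{1:t}$, the controller wins with the remaining widths $w_{t+1},\dots,w_n\ge0$. Then $A_n=K$ and $A_0=\Pi(K)$.

Suppose $A_t$ is compact and convex, and fix a line parallel to the $t$-th axis. If $A_t$ misses the line, so does $A_{t-1}$. Otherwise $A_t$ meets it in an interval $[p,q]$. The controller can then offer width $w_t$ exactly when $w_t\le q-p$, so $A_{t-1}$ meets the line in $[0,q-p]$. This interval has the same length as $[p,q]$ and contains at least as many integers. Hence $\operatorname{vol}A_{t-1}=\operatorname{vol}A_t$, and the number of integer points does not decrease.

Write $z$ for the other $n-1$ coordinates. The set $A_{t-1}$ is the projection onto $(z,w)$ of
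$$\{(z,x,w)\mid w\ge0,\ (z,x)\in A_t,\ (z,x+w)\in A_t\}.$$
It is therefore compact and convex, and downward induction on $t$ completes the proof. ∎

**Proof of Lemma 3.** Every offer of a winning strategy lies in $RQ$, so after translation $0\in D^n_t\subseteq2RQ$. By Blaschke's selection theorem, we may pass to a subsequence that attains the limit superior and along which $\frac1n\sum_tD^n_t$ converges in Hausdorff distance to a compact convex set $D$. By Brunn–Minkowski and the continuity of volume, the limit superior is at most $(\operatorname{vol}D)^{1/d}$. It therefore suffices to show that $(1-\varepsilon)D$ is tolerable for every $\varepsilon\in(0,1)$.

Fix $m$ and let $n$ be large. For each $j\in\{k,\dots,n-m\}$, play the first $j$ rounds of the winning strategy against arbitrary choices of the environment. From the resulting history, the controller survives $m$ rounds while offering translates of $D^n_{j+1},\dots,D^n_{j+m}$.

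Average these strategies with equal weights. In round $i\le m$, the average offers a translate of
$$\frac1{n-m-k+1}\sum_{j=k}^{n-m}D^n_{j+i}\;\supseteq\;F_n:=\frac1n\sum_{t=k+m}^{n-m}D^n_t.$$
So the controller can survive $m$ rounds against $F_n$. Since $\rho Q$ is tolerable, it can also survive $m$ rounds against $(1-\varepsilon)F_n+\varepsilon\rho Q$.

As $F_n\to D$, this last set contains $(1-\varepsilon)D$ for large $n$. Since $m$ was arbitrary, Lemma 1(2) applies. ∎

**Proof of Lemma 4.** Write points of $K$ as $(y,x)$, where $x\in\mathbb R^d$ is the last state, and let $K_y$ be the fibre over $y$. We construct a convex body $K'\subseteq(\mathbb R^d)^{n-1}$ and a set $D$ such that every fibre over $K'$ contains a translate of $D$, and
$$\operatorname{vol}K\le c_d\operatorname{vol}K'\,\operatorname{vol}D.$$
The lemma follows by taking $D_n:=D$ and applying induction to $K'$. In dimension zero, a point has volume $1$.

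For $v\in\mathbb R^d$, put $K^v:=K\cap(K-(0,v))$ and $q(v):=\operatorname{vol}K^v/\operatorname{vol}K$. The function $q$ is even, continuous, log-concave and compactly supported, with $q(0)=1$. So $V:=\{q\ge1/e\}$ is the unit ball of a norm. Log-concavity gives $q(v)\le e^{1-\|v\|_V}$, and hence
$$\frac1{\operatorname{vol}K}\int(\operatorname{vol}K_y)^2\,dy=\int q(v)\,dv\le e\,d!\operatorname{vol}V.$$

Choose $v_1,\dots,v_d\in V$ with maximal determinant, and put $D:=\frac1d\sum_i[0,v_i]$. Cramer's rule gives $V\subseteq\sum_i[-v_i,v_i]$, so $\operatorname{vol}V\le(2d)^d\operatorname{vol}D$.

Let $A:=\frac1d\sum_iK^{v_i}$. Convexity gives $A+(\{0\}\times D)\subseteq K$, and Brunn–Minkowski gives $\operatorname{vol}A\ge\operatorname{vol}K/e$. Let $K'$ be the projection of $A$ onto $y$. By Cauchy–Schwarz,
$$\frac{(\operatorname{vol}K)^2}{e^2}\le\Big(\int_{K'}\operatorname{vol}K_y\,dy\Big)^2\le\operatorname{vol}K'\cdot\operatorname{vol}K\cdot e\,d!\,(2d)^d\operatorname{vol}D.\qquad∎$$

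**Proof of Theorem 1.** *Upper bound.* Let $D$ be tolerable. From every winning history, the safe continuations of length $n$ have volume at least $(\operatorname{vol}D)^n$, by induction and Fubini's theorem. For $n>k$ they lie in $K_n$. Hence $\operatorname{vol}D\le e^h$.

*Lower bound for $d=1$.* Let $M_n:=\max\{\sum_tw_t\mid w\in\Pi(K_n)\}$. The set $\Pi(K_n)$ lies in the simplex $\{w\ge0\mid\sum_tw_t\le M_n\}$. By Lemma 2,
$$\operatorname{vol}K_n\le M_n^n/n!\le(eM_n/n)^n.$$
Lemma 3 gives $\limsup_nM_n/n\le v^*$, so $e^h\le e\,v^*$.

*Lower bound for $d\ge2$.* By the inequality of arithmetic and geometric means, the profiles from Lemma 4 satisfy
$$\frac1n\sum_t(\operatorname{vol}D^n_t)^{1/d}\ge c_d^{-1/d}(\operatorname{vol}K_n)^{1/(nd)}.$$
Lemma 3 now gives $v^*\ge e^h/c_d$.

*Optimality for $d=1$.* The property $P=[-1,1]^{k+1}$ has $v^*=e^h=2$.

For the other bound, let $k+1=q^2$, and let $P$ consist of the nonnegative windows with sum at most $q^2$. This satisfies Definition 1 once the origin is moved to $1/2$. Always offering $[0,1]$ is safe. Against width $w>1$, the environment wins by picking a negative point if one is offered, and the right endpoint otherwise. So $v^*=1$.

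Cut a nonnegative sequence into blocks of length $q$. A window meets at most $q+1$ blocks, so the sequence is safe if every block has sum at most $q^2/(q+1)$. Hence
$$e^h\ge\frac{q^2}{q+1}(q!)^{-1/q},$$
which tends to $e$ as $q\to\infty$. ∎

**Proof of Corollary 1.** If $b<v^*$, then $[0,b]$ is tolerable. Every closed interval of length $b$ contains $b$ consecutive integers, and the controller may restrict its offers to these. After $k$ rounds the history is integral, and it is winning in the grid game.

Conversely, suppose the grid winning region is nonempty. Its convex hull can be kept invariant against $[0,b-1]$ by taking convex combinations of winning offers. Hence $b-1\le v^*$. A winning grid strategy also produces $b^n$ safe traces of length $n$, so $\lambda\ge b$.

Finally, Lemma 2 gives
$$|K_n\cap\mathbb Z^n|\le\binom{\lfloor M_n\rfloor+n}{n}\le\big(e(M_n/n+1)\big)^n.$$
So $\lambda\le e(v^*+1)$ by Lemma 3, and $\lambda>e(b+1)$ implies $b<v^*$. ∎

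### A.2 Proofs of Section 4

**Proof of Lemma 5.** For $y,y'\in(\mathbb R^d)^k$, let $g(y,y')$ be the volume of the set of $x\in(\mathbb R^d)^{n-k}$ for which $yxy'$ is safe. As a section function of the convex body $K_{n+k}$, the function $g$ is log-concave and upper semicontinuous. It vanishes outside $(RQ)^{2k}$. Let $g^*:=\max_yg(y,y)$, attained at $y^*$.

No window extends beyond both ends of a block of $k$ states. Therefore
$$\operatorname{vol}C_n=\int g(y,y)\,dy,\qquad\operatorname{vol}K_{mn+k}=\int\prod_{j=1}^mg(y_{j-1},y_j)\,dy_0\cdots dy_m.$$

By log-concavity, the product is at most $g(\bar y,\bar y')^m$, where $\bar y$ is the mean of $y_0,\dots,y_{m-1}$ and $\bar y'$ is the mean of $y_1,\dots,y_m$. These means satisfy $\|\bar y-\bar y'\|_\infty\le2R/m$. By compactness and semicontinuity, the supremum of $g$ over such pairs tends to $g^*$. Hence both $\operatorname{vol}C_n$ and $e^{nh}$ are at most $(2R)^{kd}g^*$.

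Now put $\eta:=1/(nd)$. For all $y,y'\in(1-\eta)y^*+\eta(\rho Q)^k$, convexity gives
$$g(y,y')\ge(1-\eta)^{(n-k)d}g^*\ge g^*/e.$$
So both quantities are at least $(2\eta\rho)^{kd}g^*/e$. The ratio of the two bounds is $e^{B_n}$. ∎

**Proof of Theorem 2.** Choose the least $n>k$ with $B_n+1\le\varepsilon n$. It is polynomially bounded. Membership in $C_n$ takes $n$ tests for $P$, so (T1) estimates $\log\operatorname{vol}C_n$ within $1$. Divide the estimate by $n$, and apply Lemma 5 and Theorem 1. ∎

**Proof of Corollary 2.** Let $S$ be the cyclic shift on $\mathbb R^n$, and let $A$ stack the matrices $(\mathrm{Id}-S)^j/r_j$ for $j\in O$. Then $C_n=\{x\mid\|Ax\|_\infty\le1\}$. The eigenvalues of $A^\top A$ are
$$\sum_{j\in O}(2\sin(\pi l/n))^{2j}/r_j^2,\qquad l=0,\dots,n-1.$$
Convergence of Riemann sums gives $\det(A^\top A)^{-1/(2n)}\to G$.

The set $AC_n$ is a central section of $[-1,1]^{n|O|}$, and its volume is $\det(A^\top A)^{1/2}\operatorname{vol}C_n$. This volume is at least $2^n$ by (T2). It is at most $(2\pi e|O|)^{n/2}$, because the section lies in a ball of radius $\sqrt{n|O|}$. Lemma 5 gives
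$$2G\le e^h\le G\sqrt{2\pi e|O|}.$$
Now apply Theorem 1 to the width $2d_{\max}$. ∎

### A.3 Proofs of Section 5

**Proof of Lemma 6.** Let $U$ be uniform on $[0,1]$ and independent of $Z\sim\mu$. Define
$$\kappa(\mu):=\sup_{\theta\in\Theta}\mathrm I\big(U;\ \theta\cdot Z+\mathrm{wd}(\theta)U/d\big),\qquad\kappa_t:=\mathbb E\,\kappa(\mu_{X_{<t}}).$$
The value $\kappa(\mu_y)$ is finite, since $\mu_y$ has bounded density and bounded support.

*Step 1: monotonicity.* Mutual information is convex in the channel, so $\kappa$ is convex in $\mu$. By cyclic invariance, the law of $X_{t+1}$ given $X_{2:t}$ is $\mu_{X_{2:t}}$. This law is a mixture of the laws $\mu_{X_{1:t}}$. Hence $\kappa_t\le\kappa_{t+1}$.

*Step 2: mixing with a winning play.* Take $m$ uniform loops that share their first $k$ states and are conditionally independent given those states. Their concatenation $X'$ is safe.

Alongside $X'$, generate $mn$ states $Y$ of a play of a measurable winning strategy for $\hat D$. The environment uses fresh randomness as follows.

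- At the first $k$ positions of each loop, its disturbance is uniform on a cube of side $\rho$ inside $\hat D$.
- At any other position, let $y$ be the prefix of the current loop. Take the first $\theta\in\Theta$ that attains at least $\kappa(\mu_y)/2$. The disturbance is uniform on a segment in $\hat D$ whose projection onto $\theta$ has length $\mathrm{wd}(\theta)$.

The sequence $M:=(dX'+Y)/(d+1)$ lies in $K_{mn}$. Condition on the joint past of $X'$ and $Y$. At a position of the first kind, the next state of $M$ has entropy at least $d\log(\rho/(d+1))$.

At a position of the second kind, the next states $Z\sim\mu_y$ of $X'$ and $Z'$ of $Y$ are independent. The next state of $M$ therefore has entropy
$$d\log\frac d{d+1}+H(Z)+\mathrm I(Z';Z+Z'/d)\;\ge\;-1+H(Z)+\kappa(\mu_y)/2,$$
where the inequality uses data processing.

*Step 3: comparing entropies.* Lemma 5 gives
$$\sum_{t>k}H(X_t\mid X_{<t})=\log\operatorname{vol}C_n-H(X_{1:k})\ge nh-B_n-kd\log(2R).$$
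The sum of the conditional entropies in Step 2 is at most $H(M)\le\log\operatorname{vol}K_{mn}$. Dividing by $m$ and letting $m\to\infty$, we obtain
$$\frac12\sum_{t>k}\kappa_t\le n+B_n+kd\log\frac{2(d+1)R}\rho\le n+2B_n\le\frac{3n}2.$$
By Step 1, $\kappa_t\le6$ for all $t\le n/2$.

The mutual information defining $\kappa(\mu_y)$ is at least $\log(\mathrm{wd}(\theta)/d)-H(f_{y,\theta})$. By (T3), it follows that $\kappa(\mu_y)\ge-\log(d\,\tau(y))-1$. Thus $\tau(y)<\sigma_0$ implies $\kappa(\mu_y)>24$, and Markov's inequality completes the proof. ∎

**Proof of Lemma 7.** A density with values in $[1/2,3/2]$ has $\chi^2$-divergence at most $1/4$, and hence relative entropy at most $1/4$. The chain rule gives
$$H(\tilde X)\ge\log\operatorname{vol}C_n-|I|/4.\tag2$$

We couple $X$ and $\tilde X$ one state at a time. Fix their prefixes $y$ and $\tilde y$. If $\tau(\tilde y)<\sigma$, let $\theta$ be the first direction in $\Theta$ that witnesses this. Otherwise let $\theta$ be any fixed direction. Work in an orthonormal basis whose first vector is $\theta$.

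Generate the next states $Z$ and $\tilde Z$ coordinate by coordinate, by evaluating their conditional quantile functions at common independent uniform variables $U_1,\dots,U_d$. Each conditional density is positive almost everywhere on an interval and zero outside it, so the quantile functions are absolutely continuous. Let $q_j$ and $\tilde q_j$ be their derivatives at $U_j$. Then
$$a_j:=H(Z_j\mid Z_{<j})=\mathbb E\log q_j,\qquad\tilde a_j:=H(\tilde Z_j\mid\tilde Z_{<j})=\mathbb E\log\tilde q_j.$$

Given $U_{<j}$, the $j$-th coordinate of $(Z+\tilde Z)/2$ is an increasing function of $U_j$ with derivative $(q_j+\tilde q_j)/2$. Conditioning reduces entropy, and $(a,b)\mapsto\log(e^a+e^b)$ is convex. Hence
$$\begin{aligned}H\Big(\frac{Z+\tilde Z}2\Big)&\ge\sum_j\mathbb E\log\frac{q_j+\tilde q_j}2\ge\sum_j\log\frac{e^{a_j}+e^{\tilde a_j}}2\\&\ge\frac{H(Z)+H(\tilde Z)}2+\log\cosh\frac{a_1-\tilde a_1}2.\end{aligned}\tag3$$

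Suppose that $\tau(y)\ge\sigma_0$ and $\tau(\tilde y)<\sigma$. Then $a_1\ge\log(\sigma_0\mathrm{wd}(\theta))$. The density $\tilde f$ of $\theta\cdot\tilde Z$ is at most $\frac32f$, where $f:=f_{\tilde y,\theta}$. Gibbs' inequality and (T3) give
$$\tilde a_1\le-\int\tilde f\log f=-\log\|f\|_\infty+\int\tilde f\log\frac{\|f\|_\infty}f\le\log(\sigma\,\mathrm{wd}(\theta))+\frac32.$$
So $a_1-\tilde a_1\ge9/2$, and the last term in (3) exceeds $1$. In all other cases that term is nonnegative.

The midpoint $(X+\tilde X)/2$ lies in $C_n$, so its entropy is at most $\log\operatorname{vol}C_n=H(X)$. Average (3) over the prefixes, sum over $t$, and use (2). This yields
$$\sum_t\Pr\big[\tau(X_{<t})\ge\sigma_0,\ \tau(\tilde X_{<t})<\sigma\big]\le|I|/8.$$
By Lemma 6, each time counted in the statement contributes more than $1/4$ to this sum. ∎

**Proof of Lemma 8.** An *instruction sequence* $\vartheta$ assigns to each $t\in J$ either a vector $\vartheta_t\in\mathbb R^d$ or the symbol $\bot$. Let $I(\vartheta):=\{t\mid\vartheta_t\ne\bot\}$.

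A *free particle* under $\vartheta$ never retires. It adopts its alternative at time $t$ exactly when $\vartheta_t\ne\bot$ and $\vartheta_t\cdot\Delta>\pi$. Within one period of a play, the dual vectors of a swarm form an instruction sequence, with $\bot$ whenever the swarm is not selected. Its unretired particles behave as free particles under this sequence.

*Step 1: one particle with exact sampling.* Fix $\vartheta$. At each time, the plan is conditionally uniform among the loops with its current prefix. This follows by induction, because the choice between $x$ and $x'$ at time $t$ does not inspect any later entry.

At a time in $I(\vartheta)$, with probability $1/2$ the particle keeps a sample of $\mu_y$. Otherwise it chooses between two such samples, which gives a law of density at most $2$ with respect to $\mu_y$. So its final plan $\tilde X$ satisfies the hypothesis of Lemma 7.

Call $t\in J$ *bad* for $\vartheta$ if $\Pr[\tau(\tilde X_{<t})<\sigma]>1/2$. There are at most $|I(\vartheta)|/2$ bad times. For every other $t\in J$ and every $\theta\in\Theta$,
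$$\Pr\big[\theta\cdot\Delta\ge\sigma\,\mathrm{wd}(\theta)/4\big]\ge1/16.\tag4$$
Indeed, with probability at least $1/4$, the prefix has thickness at least $\sigma$ and a fresh alternative is drawn. In that case $\theta\cdot\Delta$ is symmetric with density at most $1/(\sigma\,\mathrm{wd}(\theta))$, so it reaches the threshold with probability at least $1/4$.

*Step 2: approximate sampling.* With exact sampling, the plan always has density at most $2^n$ with respect to the uniform law on $C_n$. Put $\eta:=2^{-n}/(200n^2d)$. At any given time, the plan lies outside $(1-\eta)C_n$ with probability at most $2^nnd\eta=1/(200n)$.

A plan in $(1-\eta)C_n$ is the centre of a ball of radius $\eta\rho$ inside $C_n$. So (T1) samples its section within total variation distance $1/(200n)$, at polynomial cost. If the sampler exceeds this cost or returns an invalid point, we keep the current plan, or use the zero loop for the initial plan.

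There are at most $n$ calls. Coupling with the exact process shows that, for each fixed $\vartheta$, the probability in (4) changes by at most $1/100$.

*Step 3: all instruction sequences at once.* Regard the events in (4) as sets of seeds, indexed by $(\vartheta,t,\theta)$. Fix $N$ seeds. Once all earlier choices are fixed, the pairs $(\Delta_i,\pi_i)$ at the current time are determined. The choices at this time are then given by a linear halfspace in $\mathbb R^{d+1}$, with the zero normal representing $\bot$. The final test in (4) is an affine halfspace in $\mathbb R^d$.

So the events cut at most $n(N+1)^{(d+1)n}$ subsets. By (T4), we can choose $N\ge100nd$ of the stated order such that, with probability at least $1-\gamma$, all their empirical frequencies are accurate within $1/100$.

Almost surely, at most $d$ particles of a swarm retire at any one time, in every play. Indeed, any $d+1$ vectors $\Delta_i$ are linearly dependent, so $d+1$ ties would impose a nontrivial linear relation on their prices. These prices are independent of the finitely many values that the $\Delta_i$ can take over all earlier choices. Hence at most $nd\le N/100$ particles of a swarm retire in a period.

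Fix seeds with both properties.

*Step 4: a swarm is ready unless the time is bad.* Let $t$ not be bad for the swarm's instruction sequence, and let $\theta\in\Theta$. At least $(1/16-3/100)N\ge N/32$ unretired particles satisfy the event in (4). The support function of $\mathcal Z-c$ at $\theta$ is therefore
$$\frac1{2N}\sum_i|\theta\cdot\Delta_i|\ge\frac{\sigma\,\mathrm{wd}(\theta)}{256}\ge\frac{\sigma\Gamma}{512}\max_{\delta\in D}\theta\cdot\delta\ge4L\max_{\delta\in D}\theta\cdot\delta.$$
The middle inequality uses $0\in D$. Since $\Theta$ is dense, $c+4LD\subseteq\mathcal Z$.

*Step 5: halving.* Consider the first moment of a play at which some team has no ready swarm. Extend the instruction sequences of its swarms by $\bot$ to the end of the period. Let $I_\ell$ be the set of times in this period at which swarm $\ell$ was selected.

Swarm $\ell+1$ is selected only when swarm $\ell$ is not ready, and hence only at times that are bad for swarm $\ell$. So $|I_{\ell+1}|\le|I_\ell|/2$. Since $|I_1|\le n/4$, we get $|I_L|\le1/2$, that is, $I_L=\emptyset$. Swarm $L$ then has no bad times and is ready, a contradiction. ∎

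**Proof of Theorem 3.** Put $\Lambda:=kd\log(eR/\rho)$. Then $n=\mathcal O(\Lambda\log(2\Lambda))$ and $L=\mathcal O(\log(2\Lambda))$. So a universal $C$ ensures $\Gamma\ge2048L/\sigma$. Fix seeds for which the conclusion of Lemma 8 holds.

In each step, exactly $n/4$ swarms are selected. The mean position of all swarms after the step is
$$z+\frac1{nL}\cdot\frac n4\cdot4L\delta=z+\delta,$$
which is the state of the vehicle. To define the past, let every particle have followed its initial plan periodically. All $n$ phases occur, so the mean of these pasts is the returned history at rest.

Every update replaces a plan by a convex combination of loops with the same prefix. No update changes the first $k$ states, since $n/4\ge k$. Each particle therefore follows a concatenation of loops that share their first $k$ states, which is safe. The play is the mean of these trajectories, so it is safe too.

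The strategy stores $nLN$ plans and $N$ seeds. Each step makes at most $nLN$ sampler calls. It also solves at most one linear program per swarm and vertex of $D$ to test readiness, and one instance of (1) per selected swarm. All these costs are polynomial. ∎

**Proof of Corollary 3.** Suppose Algorithm 1 offers $z+D/\varepsilon$ and the agent announces $a_t$. The controller offers $(1-\varepsilon)a_t+\varepsilon z+D$. When the environment chooses $\delta\in D$, the controller reports $\delta/\varepsilon$ to Algorithm 1. Then $s_t=(1-\varepsilon)a_t+\varepsilon s'_t$. The trajectory $a$ is safe by assumption, and $s'$ is safe by Theorem 3, so $s$ is safe. Finally, $s-a=\varepsilon(s'-a)$, which gives the bound on windows. ∎
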